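\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, enumerate}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Miss}{\mathrm{Miss}}
\newcommand{\Exc}{\mathrm{Exc}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\mo}{\mu_{(1)}}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\bf Learning Near-optimal Treatment Recommendations without a Loss Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent An alternative individualized treatment recommendation (A-ITR) lists those of $k$ treatments whose mean outcome is within a factor $c$ of the best. We determine how well it can be learned from a model for the recommendation alone, with no regularity of the mean outcomes. A method that recovers the near-optimal treatments must list some others as well. The smallest factor that can be guaranteed for these, on average, is exactly $b_1=c\{1+(k-2)c\}/(k-1)<c^2$. An explicit algorithm attains the minimax rate $1/n$ for any larger factor, without a margin condition. At $b_1$ the rate is $n^{-1/3}$ up to logarithms, and below $b_1$ uniform consistency is impossible. We then show that this cannot be done by optimizing a criterion. For any finite-valued target, if some method that scores candidates one at a time is uniformly consistent, then a strictly consistent loss exists. For the A-ITR, we find the exact separation $b_2$ between near-optimal and other treatments that such methods need. It exceeds $b_1$ precisely when $k\geq4$, and it grows as $k^{c-1}/\Gamma(c+1)$. Between the two thresholds, every score fails, while pairwise comparison of candidates succeeds at rate $1/n$.
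\end{abstract}

\section{Introduction}
An individualized treatment recommendation (ITR) assigns a treatment to a patient on the basis of covariates. It can be estimated by first fitting the mean outcomes \citep{qian2011}, or directly, by minimizing a weighted classification error \citep{zhao2012}. The appeal of the direct approach is that only the rule has to be modeled. In a randomized trial, the regret is controlled by the size of the class of rules, however irregular the mean outcomes are \citep{kitagawa2018}. \citet{athey2021} treat observational data.

When several treatments work about equally well, a list is more useful than a single choice. Set-valued recommendations have been developed for competing outcomes \citep{laber2014}, for uncertainty about the best treatment \citep{fuentes2026}, and for sequential decisions under model uncertainty \citep{song2026}. \citet{meng2020} defined the alternative ITR (A-ITR), which lists every treatment whose mean outcome is within a factor $c$ of the smallest. They estimated it with the bent losses of \citet{zhang2018}, expecting that a direct method would need to be accurate only near the boundaries of the rule. They also remarked that their target is not the Bayes rule of any loss, and so they tuned and compared recommendations with a proxy. Their theory bounds a surrogate risk.

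Two basic questions remain. Can the A-ITR be learned from a model for the A-ITR alone, as the ITR can? And is there any criterion by which candidate recommendations can be ranked correctly? We answer both with exact thresholds.

For the first question, let the true rule be one of $N$ candidates. We ask that near-optimal treatments be omitted rarely, and that any other listed treatments be within a factor $b$ of the best on average. This is achievable if and only if
\begin{equation}\label{b1}
b\geq b_1=c\bar c,\qquad \bar c=\frac{1+(k-2)c}{k-1}.
\end{equation}
For fixed $b>b_1$ the minimax error has order $k\log N/n$ (Theorems \ref{thm:upper} and \ref{thm:minimax}). To our knowledge, this is the first guarantee on the listed treatments that requires neither an outcome model nor a margin condition.

For the second question, we consider every method that gives each candidate a score and picks the best. The score may be an arbitrary function of the candidate and the data. We prove that, for any finite-valued target, such a method can be uniformly consistent only if a strictly consistent loss exists (Theorem \ref{thm:general}). We then compute how far the other treatments must be from the near-optimal ones for this to happen (Theorem \ref{thm:gap}). When $c=2$, for example, pairwise comparisons succeed as soon as every other treatment is $4$ times worse than the best, whatever $k$ is. Scores need a factor of $(k+3)/2$.

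Several of our tools have a history. Estimation by pairwise tests between convex sets goes back to \citet{lecam1973} and \citet{birge2006}. Our selection rule has the form used by \citet{baraud2017}, and \citet{wu2024} use pairwise tests for classification under general label noise. Part (a) of Theorem \ref{thm:general} belongs to this tradition and is included for contrast. The duality between losses and cycles is in the spirit of \citet{rochet1987}, and the use of cyclic orderings recalls \citet{steinhaus1959}. Our main algorithm combines the multiplicative update of \citet{cesa2007} with the balancing of constraints used in multicalibration \citep{hebert2018,lee2022}. \citet{bousquet2021} showed that abstention can replace a margin condition in binary classification. Limits of empirical risk minimization and regularization for specially constructed multiclass problems were found by \citet{daniely2014} and \citet{asilis2024}. The obstruction here is of another kind: it comes from the noise, and it appears with two candidates.

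Section \ref{sec:bg} reviews the setting. Section \ref{sec:method} introduces the error criterion and the basic contrast, and Section \ref{sec:impl} gives the algorithms. The main theorems are in Section \ref{sec:theory}, and Section \ref{sec:con} concludes. The proofs follow in the supplementary materials.

\section{Background}\label{sec:bg}
\subsection{Individualized Treatment Recommendation}
Let $X$ denote the covariates, $A\in[k]=\{1,\dots,k\}$ the treatment, and $Y$ an outcome for which smaller values are better. Write $\mu_j(x)=\E(Y\mid X=x,A=j)$ and $\mo=\min_j\mu_j$. Under unconfoundedness, $\mu_j$ is the conditional mean of the $j$th potential outcome.

\begin{assumption}\label{asp}
The data are $n$ independent copies of $(X,A,Y)$, with $Y\in[0,1]$ and $\mu_j>0$. The propensities $p(j\mid x)$ are known and are at least $1/K$.
\end{assumption}

Assumption \ref{asp} is in force throughout. In a \emph{balanced trial}, $p(j\mid x)=1/k$ and $K=k$. The vector $U$ with coordinates $U_j=Y\ind{A=j}/p(j\mid X)$ satisfies $\E(U\mid X)=\mu(X)$. It has at most one nonzero coordinate, which lies in $[0,K]$.

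A \emph{rule} maps covariates to nonempty subsets of $[k]$. For $k\geq2$ and $c>1$, the optimal A-ITR of \citet{meng2020} is the rule
$$\phi^*(x)=\{j:\mu_j(x)\leq c\,\mo(x)\}.$$
We are given a class $\Phi$ of $N\geq2$ candidate rules. Nothing is assumed about the smoothness of $\mu$.

\subsection{Losses and Scores}
A loss $\ell(S,A,Y)$ is \emph{strictly consistent} on a set of conditional distributions if, under each of them, the target set is the unique minimizer of the expected loss. On a convex domain this requires convex level sets \citep{osband1985}, and the finite-valued targets that admit such a loss are the power diagrams \citep{lambert2009}. \citet{dimitriadis2024} relate consistent losses to the validity of M-estimation.

We consider a much wider family than M-estimators. A \emph{ranking method} uses the data, and possibly a random seed, to put all rules in a strict total order, without reference to $\Phi$. It returns the top member of $\Phi$. Minimizing any criterion $Q_n(\phi)$, with ties broken by a fixed order, is a ranking method. Examples include penalized risks, self-normalized or doubly robust value estimates, validation errors, and the distance to a fitted plug-in rule.

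\section{Methodology}\label{sec:method}
\subsection{A-ITR with Slack}
We allow randomized recommendations $\pi$, which list treatment $j$ with probability $\pi_j(x)$. A rule is the special case $\pi_j(x)=\ind{j\in\phi(x)}$. For a slack $b\geq c$, define
\begin{align*}
\Miss_j(\pi)&=\E\big[\mo\,(1-\pi_j)\,\ind{j\in\phi^*}\big],\\
\Exc_j(\pi)&=\E\big[(\mu_j/b-\mo)\,\pi_j\,\ind{j\notin\phi^*}\big],
\end{align*}
and $\Err_j=\max(\Miss_j,\Exc_j)$. All functions are evaluated at a new patient $X$.

The first quantity is the probability of omitting a near-optimal treatment, weighted by the scale of the outcome. If $\mo\geq\delta$, the unweighted probability is at most $\Miss_j/\delta$. The second concerns the patients who are offered $j$ although it is not near-optimal for them. It is nonpositive exactly when their average outcome under $j$ is at most $b$ times their average best outcome. Theorem \ref{thm:minimax} will show that this average cannot be replaced by a patient-by-patient guarantee.

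\subsection{Estimation}
To judge treatment $j$ we would like to compare $\mu_j$ with $\mo$, but the data give unbiased estimates only of linear functions of $\mu$. We compare it instead with the average $\bar\mu_S=|S|^{-1}\sum_{i\in S}\mu_i$ over a list $S$ that omits $j$. Every list has $\bar\mu_S\geq\mo$. If $S$ is the true list, it contains the best treatment and at most $k-2$ others, so
\begin{equation}\label{avg}
\bar\mu_S\leq\frac{1+(|S|-1)c}{|S|}\,\mo\leq\bar c\,\mo .
\end{equation}
This is the origin of $b_1$. For $b\geq b_1$, put
$$\rho=\sqrt{b/b_1},\qquad \gamma=\frac{\rho-1}{\rho+1},\qquad \theta=c\rho,$$
and for $j\notin S$ define
$$g_{j,S}(u)=u_j/\theta-\bar u_S,\qquad h_{j,S}(u)=u_j/\theta+\bar u_S .$$
A positive value of $g_{j,S}$ is evidence for omitting $j$.

\begin{proposition}\label{prop:contrast}
Let $j\notin S$, and write $g=g_{j,S}$ and $h=h_{j,S}$. Then $|g(U)|\leq K$, $g(U)^2\leq Kh(U)$, $|g(\mu)|\leq1$ and $\mo\leq h(\mu)\leq2$. Moreover, at any covariate value:
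\begin{enumerate}[(a)]
\item If $j\in\phi^*$, then $-g(\mu)\geq\gamma h(\mu)$.
\item If $S=\phi^*$, then $g(\mu)-\frac\gamma2h(\mu)\geq\kappa(\mu_j/b-\mo)$, where $\kappa=(1-\gamma/2)\rho\bar c\geq1$.
\item If $S=\phi^*$ and $\mu_j\geq b\mo$, then $g(\mu)\geq\gamma h(\mu)$.
\end{enumerate}
\end{proposition}

The contrast depends on two competing proposals: one that lists $j$, and a list $S$ that omits it. Both algorithms below use it in this way.

\section{Implementations}\label{sec:impl}
\subsection{Algorithm}\label{sec:alg}
Fix $b>b_1$ and set $\lambda=\gamma/(4K)$. The following pass through the data is made separately for each treatment $j$. Each $\psi\in\Phi$ has two accounts, $V_\psi$ and $W_\psi$, both starting at $1$. It bets with the first where it lists $j$ and with the second where it omits $j$. For $t=1,\dots,n$:
\begin{enumerate}
\item With the current accounts, define
$$V(x)=\sum_{\psi:\,j\in\psi(x)}V_\psi,\qquad W(x)=\sum_{\psi:\,j\notin\psi(x)}W_\psi,\qquad \pi_{j,t}(x)=\frac{V(x)}{V(x)+W(x)}.$$
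\item Let $\tilde g_t$ be the average of the functions $g_{j,\psi(X_t)}$ over the $\psi$ that omit $j$ at $X_t$, with weights $W_\psi/W(X_t)$. Set $\tilde g_t=0$ if there are none.
\item Writing $\pi=\pi_{j,t}(X_t)$, update
\begin{align*}
V_\psi&\leftarrow V_\psi\{1-\lambda(1-\pi)\,\tilde g_t(U_t)\}&&\text{if }j\in\psi(X_t),\\
W_\psi&\leftarrow W_\psi\{1+\lambda\pi\, g_{j,\psi(X_t)}(U_t)\}&&\text{if }j\notin\psi(X_t).
\end{align*}
\end{enumerate}
The output is $\hat\pi_j=n^{-1}\sum_t\pi_{j,t}$. Training takes $O(nkN)$ operations. The choice of $\pi$ makes the bets cancel, so the total of all accounts never changes. Using two accounts lets us bound $\Miss_j$ and $\Exc_j$ separately. The realized list may be empty, in which case the best treatment counts as missed.

\subsection{Tuning Procedure}\label{sec:tune}
For tuning, one must select a member of $\Phi$, such as one of several rules fitted on other data. For distinct lists $S$ and $T$, let $j$ be the smallest element of their symmetric difference. Define
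$$G_{S,T}=\begin{cases}g_{j,S}(U),&j\notin S,\\-g_{j,T}(U),&j\notin T,\end{cases}$$
and $G_{S,S}=0$. Thus $G_{S,T}=-G_{T,S}$ is the evidence for $S$ against $T$. Let $G_n(\psi,\phi)$ be the sample mean of $G_{\psi(X),\phi(X)}$, and select
\begin{equation}\label{select}
\hat\phi\in\mathop{\rm argmin}_{\phi\in\Phi}\ \max_{\psi\in\Phi}G_n(\psi,\phi).
\end{equation}
If $G_{S,T}$ were a difference of losses, $\ell(T,A,Y)-\ell(S,A,Y)$, this would be empirical risk minimization.

\section{Statistical Learning Theory}\label{sec:theory}
\subsection{Learning without an Outcome Model}

\begin{theorem}\label{thm:upper}
Let $b>b_1$ and $\eta=\min_{\phi\in\Phi}P\{\phi(X)\neq\phi^*(X)\}$. For every $j$, the algorithm of Section \ref{sec:alg} satisfies
$$\E\,\Err_j(\hat\pi)\leq\frac{8K\log(5N)}{n\gamma^2}+\frac{5\eta}{\gamma}.$$
\end{theorem}

Theorem \ref{thm:upper} also covers infinite classes, such as rules with linear boundaries. Suppose that $\phi^*$ is in the class and that, for each $j$, the sets $\{x:j\in\phi(x)\}$ have VC dimension at most $v$. Keep one rule for each pattern on an independent sample of $n$ covariates. Then $\log N=O(kv\log n)$ and $\E\eta=O(kv\log n/n)$ by the standard bounds of \citet{blumer1989}.

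To state the converse, consider balanced trials with $X\in[0,1]$, and let
$$R_n(b,N)=\sup_{|\Phi|\leq N}\ \inf_{\hat\pi}\ \sup_{P:\,\phi^*\in\Phi}\ \max_j\ \E\,\Err_j(\hat\pi).$$
The infimum is over all methods. All our lower bounds use a uniform $X$ and a binary $Y$.

\begin{theorem}\label{thm:minimax}
Let $\varepsilon=k\log N/n$, and let $C$ denote an absolute constant.
\begin{enumerate}[(a)]
\item If $c\leq b<b_1$, then $R_n(b,N)\geq\min(1,b_1/b-1)/(16b_1)$ for every $n$.
\item If $b\geq b_1$, put $r(x)=\min(1,x^{1/3},x/\gamma^2)$, omitting the last term when $\gamma=0$. Then
$$\frac{\min(1,\varepsilon)}{Cb}\leq R_n(b,N)\leq C\,r(\varepsilon).$$
If $N\geq52n$, then also $R_n(b,N)\geq r\{\varepsilon/\log(52n)\}/(Cb)$.
\item Let $k\geq3$, and replace $\mu_j/b-\mo$ by its positive part in $\Exc_j$. Then $\inf_nR_n(b,2)>0$ for every $b\geq c$.
\end{enumerate}
\end{theorem}

The minimax rate is therefore $k\log N/n$ for fixed $b>b_1$. At $b=b_1$ it is $(k\log N/n)^{1/3}$, up to a logarithmic factor, for large classes. Since $b_1>c$ when $k\geq3$, the slack cannot be removed, even when the only candidates are two constant rules.

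These results are compatible with the Fisher consistency of the bent loss in \citet{meng2020}. Its population minimizer also encodes which treatment is best whenever some treatment is omitted. To model that minimizer is to model more than $\phi^*$.

\subsection{Learning with a Score}
We first treat a general target. Let $Z$ take finitely many values. For each of $m\geq2$ labels $r$, let $C_r$ be a nonempty compact set of distributions of $Z$, these sets being disjoint. We observe $n$ copies of $(X,Z)$ with $X\in[0,1]$. The law of $Z$ given $X=x$ lies in $C_{r^*(x)}$, and $r^*$ belongs to a given class of $N$ label-valued rules. The error of $\hat r$ is $P\{\hat r(X)\neq r^*(X)\}$, averaged over the data. Its worst case is the supremum over classes and distributions.

\begin{theorem}\label{thm:general}
\begin{enumerate}[(a)]
\item If the convex hulls of the $C_r$ are pairwise disjoint, a selection rule of the form (\ref{select}) has worst-case error $O(\log N/n)$. Otherwise, every method has worst-case error at least $1/2$, for $N=2$ and every $n$.
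\item If some loss $\ell(r,Z)$ is strictly consistent on $\bigcup_rC_r$, empirical risk minimization has worst-case error $O(\log N/n)$. Otherwise, every ranking method has worst-case error at least $2/m^2$, for $N=2$ and every $n$.
\end{enumerate}
\end{theorem}

By part (b), no score, however elaborate, can stand in for a loss that does not exist. The proof builds a cycle of $m$ rules and one sample, such that each rule could be the truth when compared with the next. Any ranking must get one of these comparisons wrong.

We now return to the A-ITR. For $b>c$, call a vector $\mu$ \emph{$b$-separated} if no ratio $\mu_j/\mo$ lies in $(c,b)$. Call a distribution $b$-separated if $\mu(X)$ is so almost surely. This margin condition makes exact recovery a reasonable goal, which we measure by
$$D(\phi)=\E\big[\mo\ind{\phi\neq\phi^*}\big].$$
Define $w_s=w_s(c)=\prod_{i=1}^{s-1}(1+c/i)$ and
\begin{equation}\label{b2}
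b_2=\max_{1\leq r<k}\ \frac{1+(r-1)c}{w_r}\cdot\frac{w_k-w_r}{k-r}.
\end{equation}

\begin{theorem}\label{thm:gap}
Let $b>c$. In (a), (c) and (d), consider $b$-separated distributions with $\phi^*\in\Phi$. The lower bounds hold in a balanced trial with $N=2$.
\begin{enumerate}[(a)]
\item If $b\leq b_1$, every method has $\sup\E D(\hat\phi)\geq1/(4b_1)$ for every $n$.
\item If $b>b_1$, then for any distribution and any $\Phi$ the rule (\ref{select}) satisfies
$$\E D(\hat\phi)\leq\frac{8K\log N}{n\gamma^2}+\frac{13\eta'}{\gamma}.$$
Here $\eta'$ is the minimum over $\phi\in\Phi$ of the probability that $\phi(X)\neq\phi^*(X)$ or that $\mu(X)$ is not $b$-separated.
\item If $b<b_2$, there is $\delta(k,c,b)>0$ such that every ranking method has $\sup\E D(\hat\phi)\geq\delta(k,c,b)$ for every $n$.
\item If $b>b_2$, then for $c'>c$ close enough to $c$, minimizing the empirical mean of the loss $\sum_{j\in S}U_j/w_{|S|}(c')$ gives $\E D(\hat\phi)\leq C(k,c,b)K\log N/n$.
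\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:b2}
We have $b_2=b_1$ for $k\leq3$ and $b_2>b_1$ for $k\geq4$. As $k\to\infty$, $b_1\uparrow c^2$ while $b_2\sim k^{c-1}/\Gamma(c+1)$. If $c=2$ and $k\geq3$, then $b_2=(k+3)/2$.
\end{proposition}

With four or more treatments there is thus a range $b_1<b<b_2$ in which the A-ITR can be recovered at rate $1/n$, but not by any score. The limitation carries over to the setting without separation.

\begin{corollary}\label{cor}
Let $c\leq b<b_2$.
\begin{enumerate}[(a)]
\item For every ranking method, the supremum of $\max_j\E\,\Err_j$ over balanced trials and two-element classes containing $\phi^*$ is bounded away from zero in $n$.
\item There is no loss whose minimizers $S$ all satisfy $\phi^*\subseteq S\subseteq\{j:\mu_j\leq b\mo\}$ for every $\mu$.
\item Every minimizer of $\sum_{j\in S}\mu_j/w_{|S|}$ contains $\{j:\mu_j<c\mo\}$ and is contained in $\{j:\mu_j\leq(w_k-w_{k-1})\mo\}$.
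\end{enumerate}
\end{corollary}

Since $w_k-w_{k-1}\sim cb_2$, the loss in (c) is asymptotically within a factor $c$ of the best possible. The tuning criterion of \citet{meng2020} has the same form, with $1+(s-1)c$ in place of $w_s$. The two agree for $s\leq2$. For $k\geq3$, however, their criterion prefers $[k-1]$ to the correct list $[k]$ at $\mu\propto(1,\dots,1,c)$, which is $b$-separated for every $b$.

\section{Conclusion}\label{sec:con}
Near-optimal recommendations can be learned without modeling the outcomes, at the price of widening the tolerance from $c$ to $b_1<c^2$. Scoring candidates one at a time has a much higher price, which grows polynomially with the number of treatments. This suggests validating set-valued recommendations against each other, as in (\ref{select}).

Some questions are left open. We have not settled the boundary case $b=b_2$, nor the logarithmic factor at $b=b_1$. Our lower bounds are worst-case statements, and they do not rule out consistency at a fixed distribution. The algorithms enumerate the candidates and use known propensities. Efficient versions for linear rules, and doubly robust versions for observational data, would be valuable.

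\appendix
\section*{Supplementary Materials}

\subsection*{Proof of Proposition \ref{prop:contrast}}
Since $\theta\geq1$, both terms of $g(U)$ lie in $[0,K]$ and both terms of $g(\mu)$ lie in $[0,1]$. Together with $|g|\leq h$, this gives the first bounds. Note that $\rho=(1+\gamma)/(1-\gamma)$ and $b=\theta\rho\bar c$. For $x,y\geq0$, the inequality $x\geq\rho y$ is equivalent to $x-y\geq\gamma(x+y)$.

In (a), $\mu_j\leq c\mo\leq c\bar\mu_S$, so $\bar\mu_S\geq\rho\mu_j/\theta$. In (c), (\ref{avg}) gives $\mu_j/\theta\geq\rho\bar c\mo\geq\rho\bar\mu_S$. For (b), use $(1+\gamma/2)/(1-\gamma/2)\leq\rho$ and (\ref{avg}):
$$g(\mu)-\tfrac\gamma2h(\mu)\geq(1-\tfrac\gamma2)(\mu_j/\theta-\rho\bar c\mo)=\kappa(\mu_j/b-\mo).$$
Finally, $\kappa\geq(1-\gamma)\rho\geq1$. \qed

\subsection*{Proof of Theorem \ref{thm:upper}}
Fix $j$. Each update multiplies an account by $1+x$ with $|x|\leq\lambda K\leq1/4$, so accounts stay positive. At step $t$ their total changes by
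$$\lambda\tilde g_t(U_t)\{\pi W(X_t)-(1-\pi)V(X_t)\}=0 .$$
Hence no account ever exceeds $2N$.

Let $\phi_0$ attain $\eta$. Take either account of $\phi_0$, with successive factors $1+x_t$, where $x_t=0$ if the account is not used. Let $\E_{t-1}$ denote expectation given the first $t-1$ observations, and put $s_t=\E_{t-1}(x_t-2x_t^2)$. Since $(1+x)^{-1}\leq1-x+2x^2$ for $|x|\leq1/4$, we have $\E_{t-1}(1+x_t)^{-1}\leq e^{-s_t}$. Therefore $\prod_{i\leq t}e^{s_i}/(1+x_i)$ is a supermartingale, and $\E\exp(\sum_ts_t)\leq2N$. Write $S_V$ and $S_W$ for $\sum_ts_t$ in the two accounts, and $S_*=\max(S_V,S_W,0)$. By Jensen's inequality,
$$\E S_*\leq\log(4N+1)\leq\log(5N).$$

Define $\tilde h_t$ from the functions $h_{j,\psi(X_t)}$ with the same weights as $\tilde g_t$. By convexity, $\tilde g_t(U_t)^2\leq K\tilde h_t(U_t)$. Both functions are linear, with coefficients determined by $X_t$ and the past. Since $2\lambda K=\gamma/2$,
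\begin{align*}
S_V&\geq\lambda\sum_t\E_{t-1}\big[\ind{j\in\phi_0}(1-\pi_{j,t})\{-\tilde g_t(\mu)-\tfrac\gamma2\tilde h_t(\mu)\}\big],\\
S_W&\geq\lambda\sum_t\E_{t-1}\big[\ind{j\notin\phi_0}\,\pi_{j,t}\{g_{j,\phi_0}(\mu)-\tfrac\gamma2h_{j,\phi_0}(\mu)\}\big],
\end{align*}
with all functions evaluated at $X_t$. Where $\phi_0=\phi^*$, apply Proposition \ref{prop:contrast}(a) to the first line and (b) to the second. Elsewhere both integrands are at least $-2$, and the integrands defining $\Miss_j$ and $\Exc_j$ are at most $1$. As these two quantities are affine in $\pi_j$,
$$\frac{S_V}{n\lambda}\geq\frac\gamma2\{\Miss_j(\hat\pi)-\eta\}-2\eta,\qquad
\frac{S_W}{n\lambda}\geq\kappa\{\Exc_j(\hat\pi)-\eta\}-2\eta .$$
Using $\kappa\geq1\geq\gamma$, we obtain $\Err_j(\hat\pi)\leq8KS_*/(n\gamma^2)+5\eta/\gamma$. Take expectations. \qed

\subsection*{Proof of Theorem \ref{thm:minimax}}
Our lower bounds use the following device. Split the covariate space into cells, each of probability at most $1/J$, and draw the conditional law on each cell independently at random. With probability at least $1-\binom n2/J$, no two observations share a cell. On this event the observations are distributed as if each conditional law were replaced by its mean. For fixed $n$, we let $J\to\infty$.

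\begin{lemma}\label{lem:lower}
Let $b'>b\geq c$ and $b'\geq b_1$. Let $d,M\geq1$ be integers and $0<q\leq1/(dM)$. If $(M+1)^d\leq N$ and $nq(1-b_1/b')^2\leq k/2$, then
$$R_n(b,N)\geq\frac{dMq}{16b'}\min\Big(\frac1M,\frac{b'}b-1\Big).$$
\end{lemma}

\begin{proof}
Put $\tau=1/(2b')$ and $\mu^{\rm in}=\tau(\bar c,\dots,\bar c,b_1)$. For $i<k$, let $\mu^{{\rm out},i}$ be $\tau(c,\dots,c,b')$ with its $i$th coordinate replaced by $\tau$. The target is $[k]$ at $\mu^{\rm in}$ and $[k-1]$ at each $\mu^{{\rm out},i}$. The average of the $\mu^{{\rm out},i}$ is $\tau(\bar c,\dots,\bar c,b')$, which differs from $\mu^{\rm in}$ only in the last coordinate.

Take disjoint intervals $I_{u,l}$ of length $q$, for $u\leq d$ and $l\leq M$. For $\omega\in\{0,\dots,M\}^d$, let $\phi_\omega=[k-1]$ on each $I_{u,l}$ with $l\neq\omega_u$, and $\phi_\omega=[k]$ elsewhere. These rules form $\Phi$. Set $\mu=\mu^{\rm in}$ where $\phi_\omega=[k]$. On the remaining intervals use the device above, with $\mu=\mu^{{\rm out},i}$ for a uniform $i$ on each cell. The quantities $\Miss_k$ and $\Exc_k$ do not depend on these choices of $i$, so we may pass to the limit $J\to\infty$.

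Changing $\omega_u$ from $l$ to $0$ then affects only observations with $X\in I_{u,l}$ and $A=k$. For these, the mean of $Y$ changes from $b_1/(2b')$ to $1/2$. The Kullback--Leibler divergence between the two samples is at most $nq(1-b_1/b')^2/k\leq1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Draw the $\omega_u$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,M\}$. Let $p^1_{u,l}$ and $p^0_{u,l}$ be the expected average of $\hat\pi_k$ over $I_{u,l}$, given $\omega_u=l$ and $\omega_u=0$ respectively. Then $1-p^1_{u,l}+p^0_{u,l}\geq1/2$. Put $\Delta=b'/b-1$. The integrands of $\Miss_k$ and $\Exc_k$ are nonnegative in this model, so
$$\E\,\Miss_k\geq\frac{\tau q}{2M}\sum_{u,l}(1-p^1_{u,l}),\qquad \E\,\Exc_k\geq\frac{\tau q\Delta}{2}\sum_{u,l}p^0_{u,l}.$$
Hence $M\,\E\,\Miss_k+\Delta^{-1}\E\,\Exc_k\geq\tau dMq/4$, which gives the claim.
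\end{proof}

\emph{Part (a).} Apply Lemma \ref{lem:lower} with $b'=b_1$ and $d=M=q=1$.

\emph{Part (b), lower bounds.} For the first, take $b'=2b$, $M=1$, $d=\lfloor\log_2N\rfloor$ and $q=\min\{1/d,k/(2n)\}$.

For the second, take $d=\lfloor\log N/\log(52n)\rfloor\geq1$ and $\varepsilon'=kd/n$, so that $\varepsilon'\geq\varepsilon/\{2\log(52n)\}$. If $\varepsilon'\geq1$, the first bound suffices. Otherwise put
$$y=\max\{\gamma,(\varepsilon')^{1/3}\},\qquad b'=b(1+y),\qquad M=\lceil50y^2/\varepsilon'\rceil,\qquad q=1/(dM).$$
Since $1-b_1/b=4\gamma/(1+\gamma)^2$, we have $1-b_1/b'\leq5y$. Also $M\leq51y^2/\varepsilon'\leq51n$. The conditions of Lemma \ref{lem:lower} therefore hold. Because $\varepsilon'\leq y^3$, it gives
$$R_n(b,N)\geq\frac1{32b}\cdot\frac{\varepsilon'}{51y^2}=\frac{r(\varepsilon')}{1632\,b}.$$

\emph{Part (b), upper bound.} As $\Err_j\leq1$, we may assume $\varepsilon\leq1/8$. If $\gamma\geq\varepsilon^{1/3}$, use Theorem \ref{thm:upper}. Otherwise run the algorithm with the slack $b'>b$ that corresponds to $\gamma'=\varepsilon^{1/3}\leq1/2$. Then $b'/b-1\leq4\gamma'/(1-\gamma')^2\leq16\gamma'$, and
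$$\mu_j/b-\mo=(b'/b)(\mu_j/b'-\mo)+(b'/b-1)\mo .$$
The error at slack $b$ is thus at most $9$ times the error at slack $b'$, plus $16\gamma'$. Theorem \ref{thm:upper} bounds this by $C\varepsilon^{1/3}$ in expectation.

\emph{Part (c).} The modified error decreases in $b$, so assume $b\geq b_1>c$. Use the two constant rules $[k]$ and $[k-1]$, and the vectors of Lemma \ref{lem:lower} with $\tau=1/(2b)$. In the second model, draw the last coordinate on each cell as $\tau\xi$, where $\xi\in\{(c+b_1)/2,2b\}$ has mean $b_1$. Let $q_0=P(\xi=2b)>0$. As $J\to\infty$, the two models give the same law of the data. Let $p$ be the expected average of $\hat\pi_k$ under this law. In the first model, $\E\,\Miss_k\geq\tau(1-p)$. In the second, the values of $\xi$ on unobserved cells are independent of the data, so the modified $\E\,\Exc_k$ tends to $\tau q_0p$. The larger of the two is at least $\tau q_0/2$. \qed

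\subsection*{Proof of Theorem \ref{thm:general}}
The next lemma gives all our upper bounds for selection.

\begin{lemma}\label{lem:select}
Let $G_{r,r'}=-G_{r',r}$ be functions of one observation, bounded in absolute value by $B$, and define $\hat\phi$ by (\ref{select}). Suppose there are $\phi_0\in\Phi$, $H:\Phi\to[0,\infty)$, $\gamma\in(0,1]$ and $\zeta\geq0$ such that, for all $\phi\in\Phi$, the variable $G=G_{\phi_0(X),\phi(X)}$ satisfies
$$\E G^2\leq BH(\phi),\qquad \E G\geq\gamma H(\phi)-\zeta .$$
Then $\E H(\hat\phi)\leq8B\log N/(n\gamma^2)+4\zeta/\gamma$.
\end{lemma}

\begin{proof}
Let $t=\gamma/(2B)$. From $e^x\leq1+x+x^2$ for $x\leq1$, we get $\E e^{-tG}\leq\exp[-t\{\gamma H(\phi)/2-\zeta\}]$. Hence $\Lambda=\max_\phi\{\gamma H(\phi)/2-\zeta-G_n(\phi_0,\phi)\}$ satisfies $\E e^{nt\Lambda}\leq N$, and $\E\Lambda\leq\log N/(nt)$. By antisymmetry and the definition of $\hat\phi$,
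$$\gamma H(\hat\phi)/2-\zeta-\Lambda\leq G_n(\phi_0,\hat\phi)\leq\max_\psi G_n(\psi,\phi_0)\leq\zeta+\Lambda .$$
Rearrange and take expectations.
\end{proof}

\emph{Part (a).} Disjoint compact convex sets are strictly separated. So there are antisymmetric functions $G_{r,r'}(Z)\in[-1,1]$ whose means are at least some $\gamma>0$ on $C_r$, for all $r'\neq r$. Apply Lemma \ref{lem:select} with $\phi_0=r^*$ and $H(\phi)=P(\phi\neq r^*)$.

If the hulls of $C_r$ and $C_{r'}$ meet, take the constant rules $r$ and $r'$. Apply the device above with two mixing distributions that have the same mean. The laws of the data agree in the limit, and the two errors of any output sum to at least $1$.

\emph{Part (b).} Let $e_r$ denote the coordinate vectors indexed by the labels. Consider the compact set
$$\mathcal V=\{(e_{r'}-e_r)\otimes p:\ r\neq r',\ p\in C_r\}.$$
A loss is strictly consistent exactly when it is a linear functional that is positive on $\mathcal V$. It is then bounded away from zero on $\mathcal V$, and Lemma \ref{lem:select} applies with $G_{r,r'}=\ell(r',Z)-\ell(r,Z)$, after rescaling.

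Suppose no such loss exists. Then $0$ lies in the convex hull of $\mathcal V$. This gives measures $f_{r,r'}$ on the values of $Z$, for $r\neq r'$, with total mass $1$. Each $f_{r,r'}$ is a nonnegative combination of finitely many members of $C_r$, and
$$\sum_{r'}f_{r,r'}(z)=\sum_{r'}f_{r',r}(z)\qquad\text{for all }r\text{ and }z .$$
For each $z$ this is a circulation on the labels. It is therefore a combination, with weights $a_{z,\Gamma}\geq0$, of simple directed cycles $\Gamma$ of lengths $2\leq|\Gamma|\leq m$.

\emph{Step 1: a periodic sequence of labels.} Draw $(z,\Gamma)$ with probability $a_{z,\Gamma}|\Gamma|$, and choose a uniform vertex of $\Gamma$. Define labels $r_t$, for $t\in\mathbb Z/m\mathbb Z$, as follows. With probability $1-2/|\Gamma|$, the sequence stays at the chosen vertex. Otherwise it leaves this vertex at a uniform time, goes once around $\Gamma$ in $|\Gamma|$ consecutive steps, and stays at the vertex for the remaining steps.

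Given $(z,\Gamma)$, each step is a move with probability $2/m$. A move uses a uniform edge of $\Gamma$, and a stay is at a uniform vertex. Thus, for every $t$ and $r\neq r'$,
\begin{align*}
P(z,\ r_t=r,\ r_{t+1}=r')&=\frac2m\,f_{r,r'}(z),\\
P(z,\ r_t=r_{t+1}=r)&=\Big(1-\frac2m\Big)\sum_{r''}f_{r,r''}(z).
\end{align*}
In both cases, the law of $z$ given $(r_t,r_{t+1})$ lies in the convex hull of $C_{r_t}$.

\emph{Step 2: an auxiliary sample.} Split $[0,1]$ into $J$ equal cells. Give each cell an independent copy of $(z,r_1,\dots,r_m)$. This defines a function $z(x)$ and rules $\phi_1,\dots,\phi_m$. Form the sample $(X_i,z(X_i))$, $i\leq n$, with uniform $X_i$, and apply the ranking method to it.

Let $d_t$ be the fraction of cells on which $\phi_t\neq\phi_{t+1}$. Let $F_t$ be the event that $\phi_{t+1}$ is ranked strictly above $\phi_t$. Unless all $m$ rules coincide, some $F_t$ occurs, because the cycle must enter its top-ranked rule. Hence
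\begin{equation}\label{cycle}
\sum_t\E\,d_t\ind{F_t}\geq\E\min_td_t\longrightarrow 2/m\qquad\text{as }J\to\infty .
\end{equation}

\emph{Step 3: each comparison is a valid learning problem.} Fix $t$ and let $\Phi=\{\phi_t,\phi_{t+1}\}$. Given these two rules, draw independently on each cell a member of $C_{r_t}$ whose mean is the law of $z$ given $(r_t,r_{t+1})$. Use it as the conditional law of $Z$ on that cell. Then $r^*=\phi_t$.

When no two observations share a cell, the two rules and the data have the same joint law as in Step 2. The ranking depends only on the data and the seed. So the average error in this problem is at least $\E\,d_t\ind{F_t}-\binom n2/J$. Average over $t$, use (\ref{cycle}), and let $J\to\infty$. \qed

\subsection*{Proof of Theorem \ref{thm:gap}}
We apply Theorem \ref{thm:general} with $Z=(A,Y)$ in a balanced trial with binary $Y$. The law of $Z$ is then an injective affine function of $\mu$, and every expected loss is affine in $\mu$.

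\emph{Part (a).} Take the vectors of Lemma \ref{lem:lower} with $b'=b_1$. They are $b$-separated and have $\mo\geq1/(2b_1)$. The average of the $\mu^{{\rm out},i}$ equals $\mu^{\rm in}$. Apply Theorem \ref{thm:general}(a).

\emph{Part (b).} Let $\phi_0$ attain $\eta'$. For $S\neq T$, let $h_{S,T}$ be the function $h_{j,S}$ or $h_{j,T}$ that corresponds to $G_{S,T}$, and let $h_{S,S}=0$. Put $H(\phi)=\E h_{\phi_0,\phi}(\mu)$.

Where $\phi_0=\phi^*$ and $\mu$ is $b$-separated, Proposition \ref{prop:contrast}(a) and (c) give $\E(G_{\phi_0,\phi}\mid X)\geq\gamma h_{\phi_0,\phi}(\mu)$. Elsewhere this inequality fails by at most $3$. So Lemma \ref{lem:select} applies with $B=K$ and $\zeta=3\eta'$. Finally, $D(\hat\phi)\leq H(\hat\phi)+\eta'$.

\emph{Part (d).} The increments $w_{i+1}-w_i=cw_i/i$ increase with $i$, so $(w_s-w_r)/(s-r)$ increases with $s$. By (\ref{b2}) and continuity, for $c'>c$ close enough to $c$ the weights $v_s=w_s(c')$ satisfy
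$$\frac{w_s}{w_r}<\frac{v_s}{v_r}<1+\frac{(s-r)b}{1+(r-1)c}\qquad(1\leq r<s\leq k).$$
Let $L_T=\sum_{j\in T}\mu_j/v_{|T|}$, and let $\sigma_t$ be the sum of the $t$ smallest means. Let $S=\phi^*$ have size $s$, so that $L_S=\sigma_s/v_s$. Any other list $T$, of size $t$, has $L_T\geq\sigma_t/v_t$. There are three cases.
\begin{itemize}
\item If $t>s$, then $\sigma_t/\sigma_s\geq1+(t-s)b/\{1+(s-1)c\}>v_t/v_s$.
\item If $t<s$, then $\sigma_{i+1}/\sigma_i\leq1+c/i$ for $i<s$, so $\sigma_s/\sigma_t\leq w_s/w_t<v_s/v_t$.
\item If $t=s$, then $T$ replaces some member of $S$ by a nonmember, so $L_T/L_S\geq1+(b-c)/(kc)$.
\end{itemize}
Hence $L_T-L_S\geq\gamma'(L_T+L_S)$ for some $\gamma'(k,c,b)>0$. The loss takes values in $[0,K]$. Apply Lemma \ref{lem:select} to differences of losses, with $B=K$, $\zeta=0$ and
$$H(\phi)=\E\big[(L_\phi+L_{\phi^*})\ind{\phi\neq\phi^*}\big]\geq D(\phi)/v_k .$$

\emph{Part (c).} We construct a finite set $\mathcal M$ of $b$-separated vectors on which no loss is strictly consistent. Choose $r<k$ attaining (\ref{b2}). Then choose $c'\in(1,c)$ so close to $c$ that $I_s=w_s(c')$ satisfies
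$$\frac{I_k-I_r}{k-r}>\frac{bI_r}{1+(r-1)c}.$$
For a small $e>0$ and any choice of $e_r,\dots,e_k\in\{-e,e\}$, define the following vectors.
\begin{itemize}
\item For $r<s\leq k$, the first $s-1$ coordinates of $\mu^s$ equal $(I_{s-1}+e_{s-1})/(s-1)$. Coordinate $s$ equals $I_s-I_{s-1}-e_{s-1}$, and the remaining coordinates equal $2bI_k$.
\item The first coordinate of $\mu^r$ is $I_r/\{1+(r-1)c\}$, and the next $r-1$ are $c$ times as large. The last $k-r$ equal $(I_k+e_k-I_r)/(k-r)$.
\end{itemize}
At $e=0$ and for $s>r$, coordinate $s$ of $\mu^s$ is $c'$ times the first. So we can fix $e>0$ such that every $\mu^s$, $r\leq s\leq k$, is $b$-separated with target $[s]$.

For a large $M$, we also use the vectors $\nu^{t,z}$, for $1\leq t<k$ and $z\in\{b,b+M\}$. Their first $t$ coordinates equal $1$, their last equals $z$, and the others equal $b$. They are $b$-separated with target $[t]$. Let $\mathcal M$ consist of all these vectors and their permutations. Every nonempty list is the target of some member of $\mathcal M$. A common rescaling places $\mathcal M$ in $(0,1]^k$. It changes neither the targets nor the class of affine functions, so we work with the unscaled vectors.

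Suppose that affine functions $L_S(\mu)$ are strictly consistent on $\mathcal M$. Averaging over simultaneous permutations of $S$ and $\mu$ preserves this property. So we may assume, with $s=|S|$,
$$L_S(\mu)=\alpha_s\sum_{j\in S}\mu_j+\beta_s\sum_{j=1}^k\mu_j+\kappa_s .$$
Subtracting $\beta_r\sum_j\mu_j$ from every $L_S$, and absorbing $\beta_k$ into $\alpha_k$, we may take $\beta_r=\beta_k=0$. Put $\alpha=\sum_{s=r}^k|\alpha_s|$ and $\beta=\max_{r\leq s\leq k}|\beta_s|$.

Add the inequalities $L_{[s-1]}(\mu^s)>L_{[s]}(\mu^s)$, for $r<s\leq k$, and $L_{[k]}(\mu^r)>L_{[r]}(\mu^r)$. The terms $\kappa_s$ and $\alpha_sI_s$ cancel, leaving
$$0<\sum_{s=r}^k\alpha_se_s+C_0\beta,$$
where $C_0$ does not depend on $M$ or on the loss. Choosing each $e_s$ of sign opposite to $\alpha_s$ gives
\begin{equation}\label{ab}
e\alpha<C_0\beta .
\end{equation}
Next let $r<s<k$. The function $L_{[s]}-L_{[r]}$ is positive at $\nu^{r,z}$ and negative at $\nu^{s,z'}$. Subtracting the two values,
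$$\beta_s(z-z')+(\alpha_s+\beta_s)(s-r)(b-1)>0 .$$
This holds for both $z-z'=M$ and $z-z'=-M$, so $|\beta_s|(M-kb)\leq kb|\alpha_s|$. Therefore $\beta\leq kb\,\alpha/(M-kb)$, which contradicts (\ref{ab}) once $M\geq kb(1+C_0/e)$.

Theorem \ref{thm:general}(b) now applies with $m=2^k-1$. It gives $\sup\E D(\hat\phi)\geq2\delta_0/m^2$, where $\delta_0>0$ is the smallest coordinate in the rescaled set $\mathcal M$. \qed

\subsection*{Proof of Proposition \ref{prop:b2}}
Write $T_r$ for the $r$th term in (\ref{b2}). Direct calculation gives $T_{k-1}=b_1$ and, for $k\geq3$,
$$T_{k-2}-b_1=\frac{c(c-1)\{(k-3)c-1\}}{2(k-1)(k-2)} .$$
This is negative for $k=3$ and positive for $k\geq4$, which proves the first claim. The limit of $b_1$ is immediate from (\ref{b1}).

We have $w_k=\Gamma(k+c)/\{\Gamma(k)\Gamma(c+1)\}\sim k^c/\Gamma(c+1)$, so $T_1\sim k^{c-1}/\Gamma(c+1)$. Fix $\delta\in(0,1)$. Since $w_r\geq1+(r-1)c$, we have $T_r\leq w_k/\{(1-\delta)k\}$ for $r\leq\delta k$. For $r>\delta k$,
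$$T_r\leq\frac{1+(r-1)c}{w_r}\,(w_k-w_{k-1})=O(k^{1-c})\,O(k^{c-1})=O(1).$$
Letting $\delta\to0$ gives the asymptotic formula.

For $c=2$, $w_s=s(s+1)/2$ and
$$\frac{k+3}2-T_r=\frac{(r-2)\{k(r-1)-(r+1)\}}{2r(r+1)} .$$
This is nonnegative for $1\leq r<k$ and vanishes at $r=2$. \qed

\subsection*{Proof of Corollary \ref{cor}}
Fix $b'\in(b,b_2)$. Under a $b'$-separated distribution, every rule satisfies
$$2k\max_j\E\,\Err_j\geq\sum_j\E(\Miss_j+\Exc_j)\geq\min(1,b'/b-1)\,\E D .$$
So (a) follows from Theorem \ref{thm:gap}(c). A loss as in (b) would be strictly consistent on all $b'$-separated vectors, which the proof of Theorem \ref{thm:gap}(c) rules out.

For (c), let $S$, of size $s$, minimize $L_S=\sum_{j\in S}\mu_j/w_{|S|}$. If $j\notin S$ and $\mu_j<c\mo\leq c\bar\mu_S$, then $L_{S\cup\{j\}}<L_S$, a contradiction. Comparison with the best singleton gives $L_S\leq\mo$, which settles the case $s=1$. For $s\geq2$ and $j\in S$,
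$$\mu_j=w_sL_S-w_{s-1}L_{S\setminus\{j\}}\leq(w_s-w_{s-1})L_S\leq(w_k-w_{k-1})\mo .$$
\qed

\begin{thebibliography}{99}
\small
\bibitem[Asilis et~al.(2024)]{asilis2024} Asilis, J., Devic, S., Dughmi, S., Sharan, V., and Teng, S.-H. (2024). Regularization and optimal multiclass learning. \emph{COLT}.
\bibitem[Athey and Wager(2021)]{athey2021} Athey, S. and Wager, S. (2021). Policy learning with observational data. \emph{Econometrica}, 89.
\bibitem[Baraud et~al.(2017)]{baraud2017} Baraud, Y., Birg\'e, L., and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Inventiones Mathematicae}, 207.
\bibitem[Birg\'e(2006)]{birge2006} Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Annales de l'Institut Henri Poincar\'e B}, 42.
\bibitem[Blumer et~al.(1989)]{blumer1989} Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36.
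\bibitem[Bousquet and Zhivotovskiy(2021)]{bousquet2021} Bousquet, O. and Zhivotovskiy, N. (2021). Fast classification rates without standard margin assumptions. \emph{Information and Inference}, 10.
\bibitem[Cesa-Bianchi et~al.(2007)]{cesa2007} Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66.
\bibitem[Daniely and Shalev-Shwartz(2014)]{daniely2014} Daniely, A. and Shalev-Shwartz, S. (2014). Optimal learners for multiclass problems. \emph{COLT}.
\bibitem[Dimitriadis et~al.(2024)]{dimitriadis2024} Dimitriadis, T., Fissler, T., and Ziegel, J. (2024). Characterizing M-estimators. \emph{Biometrika}, 111.
\bibitem[Fuentes-Vicente et~al.(2026)]{fuentes2026} Fuentes-Vicente, L., Even, M., Dormion, G., Chambaz, A., Shalit, U., and Josse, J. (2026). Set-valued policy learning. arXiv:2605.19830.
\bibitem[H\'ebert-Johnson et~al.(2018)]{hebert2018} H\'ebert-Johnson, \'U., Kim, M., Reingold, O., and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}.
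\bibitem[Kitagawa and Tetenov(2018)]{kitagawa2018} Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica}, 86.
\bibitem[Laber et~al.(2014)]{laber2014} Laber, E., Lizotte, D., and Ferguson, B. (2014). Set-valued dynamic treatment regimes for competing outcomes. \emph{Biometrics}, 70.
\bibitem[Lambert and Shoham(2009)]{lambert2009} Lambert, N. and Shoham, Y. (2009). Eliciting truthful answers to multiple-choice questions. \emph{ACM Conference on Electronic Commerce}.
\bibitem[Le~Cam(1973)]{lecam1973} Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics}, 1.
\bibitem[Lee et~al.(2022)]{lee2022} Lee, D., Noarov, G., Pai, M., and Roth, A. (2022). Online minimax multiobjective optimization: multicalibeating and other applications. \emph{NeurIPS}.
\bibitem[Meng et~al.(2020)]{meng2020} Meng, H., Zhao, Y.-Q., Fu, H., and Qiao, X. (2020). Near-optimal individualized treatment recommendations. arXiv:2004.02772.
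\bibitem[Osband(1985)]{osband1985} Osband, K. (1985). \emph{Providing Incentives for Better Cost Forecasting}. PhD thesis, University of California, Berkeley.
\bibitem[Qian and Murphy(2011)]{qian2011} Qian, M. and Murphy, S. (2011). Performance guarantees for individualized treatment rules. \emph{Annals of Statistics}, 39.
\bibitem[Rochet(1987)]{rochet1987} Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics}, 16.
\bibitem[Song and Marrero(2026)]{song2026} Song, Z. H. and Marrero, W. (2026). Flexible near optimal policies under model uncertainty. arXiv:2611.38300.
\bibitem[Steinhaus and Trybu\l a(1959)]{steinhaus1959} Steinhaus, H. and Trybu\l a, S. (1959). On a paradox in applied probabilities. \emph{Bulletin de l'Acad\'emie Polonaise des Sciences}, 7.
\bibitem[Wu et~al.(2024)]{wu2024} Wu, C., Grama, A., and Szpankowski, W. (2024). Information-theoretic limits of online classification with noisy labels. \emph{NeurIPS}.
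\bibitem[Zhang et~al.(2018)]{zhang2018} Zhang, C., Wang, W., and Qiao, X. (2018). On reject and refine options in multicategory classification. \emph{Journal of the American Statistical Association}, 113.
\bibitem[Zhao et~al.(2012)]{zhao2012} Zhao, Y., Zeng, D., Rush, A. J., and Kosorok, M. (2012). Estimating individualized treatment rules using outcome weighted learning. \emph{Journal of the American Statistical Association}, 107.
\end{thebibliography}

\end{document}
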